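# Optimal Discretization for the Over-Parameterized Deep Ritz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deep Ritz method, an over-parameterized network can fit the quadrature rule instead of solving the equation. We ask how well any choice of $n$ nodes can prevent this, for deep ReLU networks with bounded weight norms and unlimited width. In dimension $d\ge3$, the best exponent valid at all depths is $\gamma_d=\max\{1/3,\,2/(d+1)\}$. A scheme that takes finite differences along sampled lines approximates the energy uniformly at the rate $n^{-\gamma_d}$, up to a logarithmic factor. The same rate bounds the squared $H^1$ error when the solution lies in the closure of the network class. No discretization with $n$ nodes, even a nonlinear or adaptive one, has a better uniform exponent at all depths. The usual Monte Carlo scheme is provably slower: for deep networks in dimension $d\ge5$, all of its minimizers can have squared error at least $n^{-1/4-\epsilon}$.

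**AMS subject classifications:** 65N15, 65D32, 65Y20, 68T07

**Key words:** Over-parameterization, deep Ritz method, line sampling, optimal convergence rate.

## 1 Introduction

The deep Ritz method [7] solves an elliptic equation by minimizing a discretized energy over neural networks. In practice the network often has far more parameters than the discretization has nodes. It can then lower the discrete energy without approaching the solution [16, 23]. A basic question is how many nodes are needed to rule this out when the size of the network is unrestricted.

Jiao, Lu, Wu and Yang [12] answered this question for one discretization and one class. With $n$ Monte Carlo nodes and $C^2$-bounded sigmoidal networks of any size, they bound the squared $H^1$ error by $n^{-1/d}$. They leave out ReLU networks for lack of smoothness, and they note that constraints on function-space norms are hard to impose. Their analysis, like most others [5, 14, 18, 25], takes the Monte Carlo rule as given.

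We let the discretization vary and find the optimal exponent for deep ReLU networks under an explicit constraint on the weights. The idea is to place the nodes on lines. On each line one can sum by parts, so the energy of the line is a Lipschitz function of the *values* of the network, with a constant independent of the mesh size. The statistical error then depends on the complexity of the networks and not on that of their gradients. Our contributions are the following.

- We prove the rate $n^{-1/3}\log^2n$ for random lines, independently of the width and with a constant polynomial in dimension and depth. For lines on a lattice we prove the rate $n^{-2/(d+1)}$, independently of both width and depth.
- We show that no discretization with $n$ nodes improves the better of these two exponents by more than $\min\{4/L,\,2/(3d)\}$, where $L\ge3$ is the number of hidden layers.
- We show that the minimizers of the Monte Carlo energy can converge polynomially more slowly.
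- In the setting of [12] with $d\ge5$, we improve $n^{-1/d}$ to $n^{-2/(d+1)}$ by changing only the discretization.

Section 2 fixes notation and lists the known results we use. Section 3 describes the scheme and the main results. Section 4 gives the precise statements and the structure of the proofs, and Section 5 concludes. Appendix A contains all remaining proofs.

## 2 Notations and background

Throughout, $d\ge3$ and $\sigma(t)=\max\{t,0\}$. The symbol $\mathfrak C$ denotes an absolute constant and $\mathfrak C(\cdot)$ a constant depending only on its arguments. Both may change from line to line. We write $\mathrm{TV}$ for total variation and put
$$\gamma_d=\max\Big\{\frac13,\frac2{d+1}\Big\}.$$

### 2.1 Elliptic equation

Let $\Omega\subset(0,1)^d$ be nonempty, open and convex, so that $|\Omega|\le1$ and $|\partial\Omega|\le2d$. Consider
$$-\Delta u+wu=f\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\boldsymbol n}=g\ \text{ on }\partial\Omega. \tag{2.1}$$
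The data are Borel functions with $c_1\le w\le M$ and $|f|,|g|\le M$, where $0<c_1\le1\le M$. The weak solution $u^*$ minimizes $\mathcal L=\frac12\mathcal D+\mathcal G$ over $H^1(\Omega)$, where
$$\mathcal D(u)=\int_\Omega|\nabla u|^2,\qquad \mathcal G(u)=\int_\Omega\Big(\frac12wu^2-fu\Big)-\int_{\partial\Omega}gu .$$
With independent uniform samples $X_j\in\Omega$ and $Y_j\in\partial\Omega$, put
$$\widehat{\mathcal G}(u)=\frac{|\Omega|}n\sum_{j=1}^n\Big(\frac12wu^2-fu\Big)(X_j)-\frac{|\partial\Omega|}n\sum_{j=1}^n(gu)(Y_j).$$
The standard Monte Carlo energy is
$$\widehat{\mathcal L}_{MC}(u)=\frac{|\Omega|}{2n}\sum_{j=1}^n|\nabla u(X_j)|^2+\widehat{\mathcal G}(u),\tag{2.2}$$
where right-hand partial derivatives are used at kinks. A *$\tau$-minimizer* of a loss over a class $\mathcal P$ is an element whose loss is within $\tau$ of the infimum.

### 2.2 Neural network

A ReLU network with $L\ge1$ hidden layers is a function
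$$u(x)=A_L\,\sigma\big(A_{L-1}\cdots\sigma(A_0x+\boldsymbol b_0)\cdots+\boldsymbol b_{L-1}\big)+\boldsymbol b_L .$$
Let $\|A\|$ be the largest $\ell^1$ norm of a row of $A$. For $K>0$, let $\mathcal{NN}(W,L,K)$ consist of the networks of width at most $W$ with
$$\prod_{\ell=0}^L\|A_\ell\|\le K,\qquad |u(0)|\le K .$$
This is the constraint of [13], with the hidden biases left free. We write $\mathcal{NN}(\infty,L,K)$ for the union over all $W$, and $\Lambda=L\sqrt{L+\log d}$.

As in [6], it is convenient to describe the class recursively, using finite sums:
$$\mathcal B_0=\{a\cdot x+c:\|a\|_1\le1,\ c\in\mathbb R\},\qquad \mathcal B_{\ell+1}=\Big\{\sum_ja_j\sigma(v_j)+c:\ v_j\in\mathcal B_\ell,\ \|a\|_1\le1,\ c\in\mathbb R\Big\}.$$
Rescaling layers and running networks in parallel shows that
$$\mathcal{NN}(\infty,L,K)=\{u\in K\mathcal B_L:|u(0)|\le K\}.$$
Each $\mathcal B_\ell$ is convex and symmetric. Also $\sigma(\mathcal B_\ell)\subset\mathcal B_{\ell+1}$, and $\mathcal B_\ell\subset\mathcal B_{\ell+1}$ for $\ell\ge1$ because $\sigma\circ\sigma=\sigma$.

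### 2.3 Known results

Let $\varepsilon_j$ be independent random signs and define
$$\mathcal R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{u\in\mathcal F}\Big|\frac1n\sum_j\varepsilon_ju(x_j)\Big|.$$
Let $\mathcal C(\epsilon,\mathcal F)$ be the covering number in the supremum norm, with centers in $\mathcal F$. We use symmetrization, the contraction inequality, Massart's lemma and the following facts.

**(F1)** (Dudley; see [24].) If $0\in V\subset[-1,1]^m$ and $0<\delta\le1$, then
$$\mathbb E\sup_{v\in V}\Big|\frac1m\sum_j\varepsilon_jv_j\Big|\le\mathfrak C\Big(\delta+m^{-1/2}\int_\delta^1\sqrt{\log\mathcal C(\epsilon,V)}\,d\epsilon\Big).$$

**(F2)** ([9, Theorem 2].) Let $\mathcal H_0=\{a\cdot x+c:\|a\|_1+|c|\le1\}$, and let $\mathcal H_{\ell+1}$ be the symmetric convex hull of $\sigma(\mathcal H_\ell)$. On $[-2,2]^d$ we have $\mathcal R_n(\mathcal H_L)\le\mathfrak C\sqrt{(L+\log d)/n}$.

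**(F3)** ([1], [2, Theorem 12.8].) Let $\mathcal F$ be a class of $[-2,2]$-valued functions on at most $T$ points, with fat-shattering dimension $\mathrm{fat}(\cdot)$. For $0<\epsilon\le1$,
$$\log\mathcal C(\epsilon,\mathcal F)\le\mathfrak C\big(1+\mathrm{fat}(\epsilon/8)\big)\log^2(2T/\epsilon).$$

**(F4)** ([4], [24, Section 2.7].) The bound $\log\mathcal C(\epsilon,\mathcal F)\le\mathfrak C(d)\epsilon^{-d/2}$ holds for the convex $1$-Lipschitz functions $[0,1]^d\to[-1,1]$ and for the unit ball of $C^2(\overline\Omega)$. By (F1), both classes satisfy $\mathcal R_n\le\mathfrak C(d)n^{-2/(d+1)}$ for $d\ge3$.

**(F5)** ([20].) If $\phi\in H^{(D+3)/2}(\mathbb R^D)$, then on $[0,1]^D$ it is an $L^2$ limit of elements of $\mathfrak C(D)\|\phi\|_{H^{(D+3)/2}}\mathcal B_1$. These elements have a common Lipschitz constant, so the convergence is uniform.

## 3 Main result

### 3.1 Line sampling

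For $1\le i\le d$ and $z\in[0,1]^{d-1}$, consider the line in direction $e_i$ whose other coordinates are $z$. Let $u_{i,z}$ be the restriction of $u$ to the chord that $\Omega$ cuts from this line.

For a function $v$ on an interval $I$, let $t_0<\dots<t_k$ divide $I$ into $k$ parts of equal length $h$, and put
$$E(v)=\int_I(v')^2,\qquad E_k(v)=\sum_{r=1}^k\frac{(v(t_r)-v(t_{r-1}))^2}{h}.$$
Both are zero if $I$ is empty. Given $Z_1,\dots,Z_m\in[0,1]^{d-1}$ and $n=mk$, define
$$\widehat{\mathcal D}(u)=\frac1m\sum_{i=1}^d\sum_{j=1}^mE_k(u_{i,Z_j}),\qquad \widehat{\mathcal L}_{line}=\frac12\widehat{\mathcal D}+\widehat{\mathcal G}.\tag{3.1}$$
This loss uses at most $(2d+2)n$ values of the network and no derivatives. For *random lines*, the $Z_j$ are independent and uniform. For *lattice lines*, $\Omega=(0,1)^d$ and the $Z_j$ are the centers of the $m=N^{d-1}$ grid cubes of side $1/N$.

**Theorem 3.1** (Informal version of Theorems 4.1 and 4.2). *Let $u^*$ lie in the $H^1$ closure of $\mathcal{NN}(\infty,L,K)$. For suitable $m,k$ and every sufficiently large width, the minimizers $\widehat u$ of (3.1) satisfy*
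$$\mathbb E\|\widehat u-u^*\|^2_{H^1(\Omega)}\lesssim\begin{cases}d\Lambda K^2\,n^{-1/3}\log^2n&\text{for random lines},\\ \mathfrak C(d)K^2\,n^{-2/(d+1)}&\text{for lattice lines}.\end{cases}$$

Known bounds for derivative losses of deep ReLU networks grow with the number of parameters [26], and the width-independent bound of [25] concerns one hidden layer. Lu et al. [17] identified the gradient term as the main source of variance and spent additional Monte Carlo nodes on it. Here every node is counted.

Sampling along lines is a familiar way to reduce variance in reliability analysis [15], and training through interpolants on a full finite element mesh is studied in [10]. For ReLU networks, differentiating (2.2) in the parameters misses contributions from the kinks [3]. The loss (3.1), unlike (2.2), is continuous in the parameters.

### 3.2 Optimality

A *discretization with $n$ nodes* is any functional $\widehat{\mathcal L}$ whose value at $u$ is computed from the behavior of $u$ in arbitrarily small neighborhoods of $n$ points of $\overline\Omega$. It may use derivatives of any order and combine them nonlinearly. The points may be random, and each may depend on what was observed at the earlier ones.

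**Theorem 3.2** (Informal version of Theorem 4.3). *On the cube, for $L\ge3$, every discretization with $n$ nodes satisfies*
$$\sup_{u\in\mathcal{NN}(\infty,L,K)}|\widehat{\mathcal L}(u)-\mathcal L(u)|\gtrsim K^2n^{-\gamma_d-\min\{4/L,\,2/(3d)\}}.$$
*It also assigns the same loss to two networks whose squared $H^1$ distance is at least of this order.*

Thus $\gamma_d$ is the best exponent valid at all depths. At any fixed depth $L\ge3$, the best exponent valid in all dimensions is $1/3$. This barrier is caused by depth, since one hidden layer allows a rate faster than $n^{-1/2}$ [25].

### 3.3 The Monte Carlo method

**Theorem 3.3** (Informal version of Theorem 4.4). *Let $d\ge5$ and $L\ge3$, with $d$ or $L$ large in terms of $\epsilon$. There are problems with uniformly bounded data and zero approximation error for which, with probability at least $0.9$, every minimizer of (2.2) satisfies*
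$$\|\widehat u-u^*\|_{H^1(\Omega)}^2\ge n^{-1/4-\epsilon}.$$

Theorem 3.1 applies uniformly to the same problems. For $\epsilon<1/12$, the errors of the two methods therefore differ by a power of $n$.

## 4 Proof sketch

Every statement in this section is proved in full, either here or in Appendix A.

### 4.1 Proof sketch of Theorem 3.1

**Step 1. Error decomposition.** We use the standard decomposition, as in [12]. For a class $\mathcal P$ and a loss $\widehat{\mathcal L}$, put
$$\mathcal E_{app}=\inf_{u\in\mathcal P}\|u-u^*\|^2_{H^1(\Omega)},\qquad\mathcal E_{sta}=\sup_{u\in\mathcal P}|\widehat{\mathcal L}(u)-\mathcal L(u)|.$$

**Proposition 4.1.** *Every $\tau$-minimizer $\widehat u$ satisfies $c_1\|\widehat u-u^*\|^2_{H^1(\Omega)}\le M\mathcal E_{app}+4\mathcal E_{sta}+2\tau$.*

*Proof.* The weak form of (2.1) gives
$$2\big(\mathcal L(u)-\mathcal L(u^*)\big)=\int_\Omega|\nabla(u-u^*)|^2+w(u-u^*)^2 .$$
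Combine this with $\mathcal L(\widehat u)\le\mathcal L(u)+2\mathcal E_{sta}+\tau$, which holds for all $u\in\mathcal P$. □

**Step 2. Approximation error bound.** Put $s_d=(d+3)/2$. The next lemma is a routine consequence of (F5).

**Lemma 4.1.** *Let $1<s\le s_d$, $\|u^*\|_{H^s(\Omega)}\le B$ and $R\ge1$. There is $\mathfrak C_0=\mathfrak C(d,s,\Omega)$ such that, for $K\ge\mathfrak C_0BR^{s_d-s}$ and $\mathcal P=\mathcal{NN}(W,L,K)$,*
$$\lim_{W\to\infty}\mathcal E_{app}\le\mathfrak C_0^2B^2R^{-2(s-1)}.$$
*In particular, the limit is zero if $s=s_d$.*

**Step 3. Statistical error bound.** We first record the structure of the class. Writing a ReLU network as a difference of convex functions is standard [27]. Depth-independent bounds on the variation of the derivative along a line appear in [11, 21].

**Lemma 4.2.** *(i) Every $u\in\mathcal B_L$ can be written as $u=p-q$ with convex $p,q\in L\mathcal B_L$, in such a way that*
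$$|p(x)-p(y)|,\ |q(x)-q(y)|\le\frac12\sum_i\pi_i|x_i-y_i|$$
*for some $\pi_i\ge0$ with $\sum_i\pi_i\le1$. In particular, $|\partial_iu|\le\pi_i$ and $\mathrm{TV}(\partial_iu)\le2\pi_i$ on every line in direction $e_i$.*

*(ii) On $[-2,2]^d$ we have $\mathcal R_n(\mathcal{NN}(\infty,L,K))\le\mathfrak CK\Lambda n^{-1/2}$.*

The scheme rests on part (ii) of the next lemma, whose constant does not depend on $k$.

**Lemma 4.3.** *Let $v,\tilde v$ be Lipschitz functions on an interval of length at most $1$. Suppose that their derivatives are bounded by $K$ and have total variation at most $2K$. Then:*

*(i) $0\le E(v)-E_k(v)\le K^2/k$. If $|v''|\le K$, the upper bound improves to $K^2/k^2$.*

*(ii) $|E_k(v)-E_k(\tilde v)|\le8K\max_r|v(t_r)-\tilde v(t_r)|$.*

**Lemma 4.4.** *For random lines,*
$$\mathbb E\sup_{u\in\mathcal{NN}(\infty,L,K)}|\widehat{\mathcal D}(u)-\mathcal D(u)|\le\mathfrak C\,dK^2\Big(\frac1k+\frac{\Lambda\log^2(2mk)}{\sqrt m}\Big).$$

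For lattice lines we use a cancellation. Although $\nabla u$ is discontinuous, the second derivative of the line energy across lines is controlled by Monge–Ampère measures of bounded mass.

**Lemma 4.5.** *For lattice lines, every $L$ and every $u\in K\mathcal B_L$,*
$$|\widehat{\mathcal D}(u)-\mathcal D(u)|\le K^2\big(k^{-1}+4N^{-2}\big).$$

**Theorem 4.1.** *Let $K\ge1$, $k\ge2$, $n=mk$ and $\widehat{\mathcal L}=\widehat{\mathcal L}_{line}$. Then $\mathbb E\,\mathcal E_{sta}\le r_n$ in each of the following cases.*

*(i) For random lines with $m=k^2$ and $\mathcal P\subset\mathcal{NN}(\infty,L,K)$,*
$$r_n=\mathfrak C\,dM\Lambda K^2n^{-1/3}\log^2n .$$

*(ii) For lattice lines with $k=N^2$ and $\mathcal P\subset\bigcup_L\mathcal{NN}(\infty,L,K)$,*
$$r_n=\mathfrak C(d)MK^2n^{-2/(d+1)} .$$

*(iii) For random lines with $d\ge5$, $m=k^d$ and $\mathcal P\subset\{u:\|u\|_{C^2(\overline\Omega)}\le K\}$,*
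$$r_n=\mathfrak C(d)MK^2n^{-2/(d+1)} .$$

**Step 4. Total error bound.**

**Theorem 4.2.** *In each case of Theorem 4.1, every measurable $\tau$-minimizer satisfies*
$$\mathbb E\|\widehat u-u^*\|^2_{H^1(\Omega)}\le c_1^{-1}\big(M\mathcal E_{app}+4r_n+2\tau\big).$$
*In case (i), suppose in addition that $\|u^*\|_{H^s(\Omega)}\le B$ with $1<s\le s_d$, and that $\tau\le1/n$. Take $\mathcal P=\mathcal{NN}(W,L,K)$ with $K=1+\mathfrak C_0Bn^{\frac{s_d-s}{3(d+1)}}$. Then, for all sufficiently large $W$,*
$$\mathbb E\|\widehat u-u^*\|^2_{H^1(\Omega)}\le\mathfrak C(d,s,\Omega,L,B,M,c_1)\,n^{-\frac{2(s-1)}{3(d+1)}}\log^2n .$$

*Proof.* Combine Proposition 4.1 and Theorem 4.1. For the second bound, use Lemma 4.1 with $R=n^{1/(3(d+1))}$, for which $R^{2(s_d-s)}n^{-1/3}=R^{-2(s-1)}$. □

**Remark 4.1.** Case (iii), with $K=\max\{2B,1\}$, contains the sigmoidal class of [12, Theorem 4.8]. Its approximation error tends to zero as the number of weights grows [12, Corollary 4.3]. For the same equation and the same class with enough weights, the rate $n^{-1/d}$ therefore becomes $n^{-2/(d+1)}$ when $d\ge5$.

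### 4.2 Proof sketch of Theorem 3.2

We follow the classical method of constructing a function that the nodes cannot see [22]. Ours is a thin ridge that is switched off near each node.

**Step 1. Gates of small norm.** A *cell* is one of the $N^D$ open grid cubes of side $1/N$ in $[0,1]^D$.

**Lemma 4.6.** *Assume one of the following:*

*(a) $D\ge1$, $L\ge3$ and $\alpha=\frac12+\frac3{2D}$;*

*(b) $1\le D\le4$, $L\ge6$ and $\alpha=\frac1D\big(2+\frac3J\big)$, where $J=\lfloor(L-2)/4\rfloor\ge L/9$.*

*For every $\nu\ge1$ there are an integer $N$ with $N^D\ge4\nu$ and an open subset $G$ of the union of the cells, with $|G|\ge1/2$, having the following property. For every union $U$ of cells there is $S\in\mathfrak C(D,L)\nu^\alpha\mathcal B_{L-1}$ such that, on $[0,1]^D$,*
$$S\ge0,\qquad S=0\ \text{ on }G\cap U,\qquad S\ge2\ \text{ outside }U.$$

Part (b) uses depth to lower the norm needed for rough functions. Maiale [19] established such a saving by a different construction.

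**Step 2. Lower bound.**

**Theorem 4.3.** *Let $\Omega=(0,1)^d$, $L\ge3$, $\mathcal P=\mathcal{NN}(\infty,L,K)$ and $\beta=\gamma_d+\min\{4/L,\,2/(3d)\}$. There is $c=c(d,L)>0$ such that, for any $n$ points of $\overline\Omega$, some $v\in\mathcal P$ vanishes near each point and satisfies*
$$\mathcal D(v)\ge4cK^2n^{-\beta}.$$
*Consequently, for all data in (2.1) and every realization of a discretization with $n$ nodes:*

*(i) $\mathcal E_{sta}\ge cK^2n^{-\beta}$.*

*(ii) If some $\tau$-minimizer over $\mathcal P$ lies in $\mathcal{NN}(\infty,L,K/2)$, then some $\tau$-minimizer has squared $H^1$ error at least $cK^2n^{-\beta}$.*

The hypothesis of (ii) holds, for example, for (2.2) and (3.1) when $f=g=0$.

### 4.3 Proof sketch of Theorem 3.3

We choose a solution with a small slope in $x_d$ and a faint oscillation in $x_1$ that uses up the rest of the norm budget. A network close to this solution has almost no budget left to exploit the nodes. A network that drops the oscillation can spend the freed budget on flattening itself at the nodes, and it gains more than it loses.

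**Theorem 4.4.** *There is an absolute constant $M$ with the following property. Let $0<\epsilon\le1/2$, $d\ge5$, $L\ge3$ and $\max\{d,L\}\ge77/\epsilon$. Let $\Omega=(0,1)^d$ and $\mathcal P=\mathcal{NN}(\infty,L,1)$. For every sufficiently large $n$ there are data with*
$$w=1,\qquad |f|,|g|\le M,\qquad\|u^*\|_{C^2(\overline\Omega)}\le M,\qquad\mathcal E_{app}=0,$$
*such that, with probability at least $0.9$, every $n^{-1/4-\epsilon}$-minimizer $\widehat u$ of $\widehat{\mathcal L}_{MC}$ over $\mathcal P$ satisfies*
$$\|\widehat u-u^*\|^2_{H^1(\Omega)}\ge n^{-1/4-\epsilon}.$$

## 5 Conclusion

For norm-bounded deep ReLU networks of unlimited width, the optimal exponent for discretizing the Ritz energy at all depths is $\max\{1/3,2/(d+1)\}$. Sampling along lines attains it. Monte Carlo sampling provably fails to do so for $d\ge5$.

Several questions remain. At fixed $d$ and $L$, our upper and lower exponents differ by up to $\min\{4/L,2/(3d)\}$. The optimality statement concerns a fixed norm budget and guarantees valid for all minimizers, so it does not exclude gains from selecting a particular minimizer. We also do not bound the optimization error $\tau$ of any training algorithm.

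## A Appendix

### A.1 Proof of the upper bounds

#### A.1.1 Proof of Lemma 4.2

(i) We construct $p,q,\pi$ by induction on $\ell$, with the additional property $p+q\in\ell\mathcal B_\ell$. For $u=a\cdot x+c$, take $p=u/2$, $q=-u/2$ and $\pi_i=|a_i|$.

If $v=p-q\in\mathcal B_\ell$, then $\sigma(v)=\max\{p,q\}-q$. Both terms are convex and obey the Lipschitz bound with the same $\pi$. Their sum is
$$p+q+\sigma(-v)\in(\ell+1)\mathcal B_{\ell+1}.$$
Changing the sign of a function exchanges its two convex parts. Adding a constant $c$ adds $c/2$ to the first part and $-c/2$ to the second. Nonnegative combinations with total weight at most $1$ preserve all the properties. This completes the induction.

Finally, $p$ and $q$ equal $\frac12\big((p+q)\pm u\big)$, so they lie in $\frac{L+1}2\mathcal B_L\subset L\mathcal B_L$. On a line in direction $e_i$, their derivatives are monotone with values in $[-\pi_i/2,\pi_i/2]$. This gives the last assertion.

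(ii) We claim that for $u\in\mathcal B_\ell$, the function $u-u(0)$ agrees on $[-2,2]^d$ with an element of $(1+4\ell)\mathcal H_\ell$. This is clear for $\ell=0$. For $v\in\mathcal B_\ell$ we have $|v-v(0)|\le2$ on that cube. If $c$ is the point of $[-2,2]$ nearest to $v(0)$, it follows that
$$\sigma(v)-\sigma(v(0))=\sigma\big(v-v(0)+c\big)-\sigma(c).$$
Every $\mathcal H_\ell$ contains the constant $1$. By induction, the right side therefore agrees with an element of $(1+4\ell+4)\mathcal H_{\ell+1}$, which proves the claim. Now apply (F2). The term $u(0)$ contributes at most $Kn^{-1/2}$. □

#### A.1.2 Proof of Lemma 4.1

Extend $u^*$ boundedly to $H^s(\mathbb R^d)$, and let $u_R$ be its Fourier truncation to $|\xi|\le R$. Up to factors $\mathfrak C(d,s,\Omega)$,
$$\|u_R-u^*\|_{H^1}\lesssim BR^{1-s},\qquad |u_R(0)|\lesssim\|u_R\|_{H^{s_d}}\lesssim BR^{s_d-s}.$$
By (F5), $u_R$ is a uniform limit on $[0,1]^d$ of networks $u_j\in\mathcal{NN}(\infty,1,K)\subset\mathcal{NN}(\infty,L,K)$. Lemma 4.2(i) and integration by parts on lines give
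$$\|\partial_i(u_j-u_l)\|^2_{L^2}\le8K\|u_j-u_l\|_{L^\infty}.$$
Hence $u_j\to u_R$ in $H^1$. Each $u_j$ has finite width, and the lemma follows. □

#### A.1.3 Proof of Lemma 4.3

(i) The difference quotient on the $r$-th subinterval is the mean of $v'$ there. So $E(v)-E_k(v)$ is the squared $L^2$ distance from $v'$ to its piecewise mean. This is at most $\frac h4\sum_ro_r^2$, where $o_r$ is the oscillation of $v'$ on the $r$-th open subinterval. Now use $h\le1/k$ and $\sum_ro_r\le2K$. In the smooth case use $o_r\le Kh$.

(ii) Let $y_r=(v-\tilde v)(t_r)$, and let $s_r$ be the mean of $v'+\tilde v'$ on the $r$-th subinterval. Then $|s_r|\le2K$ and $\sum_r|s_{r+1}-s_r|\le4K$. Summation by parts gives
$$E_k(v)-E_k(\tilde v)=\sum_{r=1}^k(y_r-y_{r-1})s_r=y_ks_k-y_0s_1-\sum_{r=1}^{k-1}y_r(s_{r+1}-s_r),$$
and the bound follows. □

#### A.1.4 Proof of Lemma 4.4

By homogeneity take $K=1$, and write $\mathcal P=\mathcal{NN}(\infty,L,1)$. Fubini's theorem gives $\mathcal D(u)=\sum_i\int E(u_{i,z})\,dz$. By Lemmas 4.2(i) and 4.3(i), replacing $E$ by $E_k$ changes this by at most $d/k$. By symmetrization, it remains to bound the Rademacher average of
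$$V=\big\{\big(E_k(u_{i,Z_j})\big)_{j\le m}:u\in\mathcal P\big\}\subset[0,1]^m$$
for fixed $i$ and fixed $Z_1,\dots,Z_m$.

We pass through the fat-shattering dimension, as in [8]. If $\mathcal P$ shatters $l$ points at scale $\epsilon$, then
$$\epsilon\le\mathcal R_l(\mathcal P)\le\mathfrak C\Lambda l^{-1/2}.$$
Hence $\mathrm{fat}(\epsilon)\le\mathfrak C\Lambda^2\epsilon^{-2}$. The $m$ lines carry at most $T=2mk$ nodes, and $|u|\le2$ at these nodes. By Lemma 4.3(ii), an $\epsilon/8$-cover of $\mathcal P$ on the nodes yields an $\epsilon$-cover of $V$. So (F3) gives
$$\log\mathcal C(\epsilon,V)\le\mathfrak C\Lambda^2\epsilon^{-2}\log^2(2T/\epsilon).$$
By (F1) with $\delta=1/T$, the Rademacher average is at most $\mathfrak C\Lambda m^{-1/2}\log^2T$. Summing over $i$ completes the proof. □

#### A.1.5 Proof of Lemma 4.5

Take $K=1$, and let $p,q,\pi$ be as in Lemma 4.2. Let $\varphi$ be a convex function on $\mathbb R^d$ with $|\partial_l\varphi|\le\pi_l$ for all $l$. We claim that
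$$\Big|\frac1m\sum_jE(\varphi_{i,Z_j})-\int E(\varphi_{i,z})\,dz\Big|\le\frac{2\pi_i}{N^2}.\tag{A.1}$$

We may assume that $\varphi$ is smooth. Indeed, mollification preserves the hypotheses. On every line, the derivatives of the mollified convex functions converge boundedly and almost everywhere.

Fix $l\ne i$, write $t=x_i$ and $y=x_l$, and freeze the other coordinates. For $F(y)=\int_0^1\varphi_t^2\,dt$, integration by parts in $t$ gives
$$F''(y)=2\int_0^1\big(\varphi_{ty}^2+\varphi_t\varphi_{tyy}\big)dt=-2\int_0^1\big(\varphi_{tt}\varphi_{yy}-\varphi_{ty}^2\big)dt+2\big[\varphi_t\varphi_{yy}\big]_{t=0}^{t=1}.$$
By convexity, the determinant $\varphi_{tt}\varphi_{yy}-\varphi_{ty}^2$ is nonnegative, and the map $(\varphi_t,\varphi_y)$ is injective where the determinant is positive. The range of this map lies in a rectangle of area $4\pi_i\pi_l$. By change of variables, the integral of the determinant over $[0,1]^2$ is at most $4\pi_i\pi_l$.

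Also $\varphi_{yy}\ge0$, so $\int_0^1|\varphi_t\varphi_{yy}|\,dy\le2\pi_i\pi_l$ at $t=0$ and at $t=1$. Therefore
$$\int_0^1|F''|\le16\pi_i\pi_l.$$
The $N$-point midpoint rule has error at most $\frac1{8N^2}\int_0^1|F''|\le2\pi_i\pi_lN^{-2}$, uniformly in the frozen coordinates. Replacing the $d-1$ integrals by midpoint sums one at a time proves (A.1).

Apply (A.1) to $2p$, $2q$ and $p+q$, and use the identity
$$E(p-q)=\tfrac12E(2p)+\tfrac12E(2q)-E(p+q)$$
on each line. This bounds the midpoint error for $u$ in direction $e_i$ by $4\pi_iN^{-2}$. By Lemma 4.3(i), passing from $E$ to $E_k$ adds at most $\pi_i^2/k$. Sum over $i$. □

#### A.1.6 Proof of Theorem 4.1

In all cases $|u|\le2K$ on $\overline\Omega$. Symmetrization and contraction give
$$\mathbb E\sup_{u\in\mathcal P}|\widehat{\mathcal G}(u)-\mathcal G(u)|\le\mathfrak C\,dMK\,\mathcal R_n(\mathcal P).\tag{A.2}$$

In case (i), $n=k^3$. Apply Lemmas 4.2(ii) and 4.4.

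In case (ii), $n=N^{d+1}$, and Lemma 4.5 bounds the error in $\mathcal D$ by $5K^2n^{-2/(d+1)}$. Lemma 4.2(i) and (F4) give $\mathcal R_n(\mathcal P)\le\mathfrak C(d)Kn^{-2/(d+1)}$ on $[0,1]^d$.

In case (iii), (F4) bounds (A.2) in the same way. For the error in $\mathcal D$, take $K=1$, enlarge $\mathcal P$ to the whole unit ball, and follow A.1.4. The difference between $E$ and $E_k$ is now at most $k^{-2}$. Lemma 4.3(ii) and (F4) give $\log\mathcal C(\epsilon,V)\le\mathfrak C(d)\epsilon^{-d/2}$. Since $d\ge5$, (F1) with $\delta=m^{-2/d}$ bounds the Rademacher average by $\mathfrak C(d)m^{-2/d}$. Finally, $m^{-2/d}=k^{-2}=n^{-2/(d+1)}$. □

### A.2 Proof of optimality

#### A.2.1 Proof of Lemma 4.6

(a) Let $N=\lceil(4\nu)^{1/D}\rceil$. Fix a function in $C_c^\infty((0,1)^D)$ that equals $1$ on an open set of measure at least $1/2$. Let $G$ be the union of the rescaled copies of this set in all cells. Let $\phi$ be the sum of the rescaled copies of the function in the cells of $U$.

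The supports are disjoint, so $\|\phi\|_{H^r}\le\mathfrak C(D,r)N^r$ for integers $r\ge0$. By interpolation the same holds for $r=(D+3)/2$. By (F5), some $\tilde\phi\in\mathfrak C(D)\nu^\alpha\mathcal B_1$ is within $1/4$ of $\phi$ on $[0,1]^D$. Take $S=4\sigma(3/4-\tilde\phi)$.

(b) Let $b=\lceil(4\nu)^{1/(DJ)}\rceil\ge2$, $N=b^J$ and $\kappa=1/(32J)$. Put
$$I_\kappa=\{t\in[0,1]:\operatorname{dist}(b^jt,\mathbb Z)>\kappa\ \text{ for }j=1,\dots,J\},\qquad G=I_{2\kappa}^D .$$
Then $G$ is open and $|G|\ge1-4\kappa JD\ge1/2$.

The cell of a point $x\in I_\kappa^D$ is determined by the first $J$ base-$b$ digits of its coordinates. List these digits as $a_1(x),\dots,a_{DJ}(x)$, from coarse to fine, so that $a_r$ has level $j(r)=\lceil r/D\rceil$.

On $I_\kappa^D$, any $[-1,1]$-valued function of $a_r$ agrees with a piecewise linear function of one coordinate. This function has at most $b^{j(r)}$ ramps, each of slope at most $b^{j(r)}/\kappa$ in absolute value. It therefore lies in $h_r\mathcal B_1$, where $h_r=2b^{2j(r)}/\kappa$. Define
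$$\lambda=\sqrt{2b\log(2b^{4J})},\qquad\Gamma_0=0,\qquad\Gamma_r=2\lambda(\Gamma_{r-1}+h_r).$$

*Claim: every $[-1,1]$-valued function $\Phi(a_1,\dots,a_r)$ agrees on $I_\kappa^D$ with an element of $\Gamma_r\mathcal B_r$.*

The case $r=1$ was just shown. For $r\ge2$, write $y=(a_1,\dots,a_{r-1})$. For random signs $\varepsilon_0,\dots,\varepsilon_{b-1}$, put
$$\Phi_\varepsilon(y)=\sum_{a=0}^{b-1}\varepsilon_a\Phi(y,a),\qquad\lambda_\varepsilon=\max_y|\Phi_\varepsilon(y)|.$$
Then $\Phi(y,a)=\mathbb E[\varepsilon_a\Phi_\varepsilon(y)]$, and $\mathbb E\lambda_\varepsilon\le\lambda$ by Massart's lemma.

Let $F_\varepsilon\in\Gamma_{r-1}\mathcal B_{r-1}$ represent $\Phi_\varepsilon/\lambda_\varepsilon$, read as zero if $\lambda_\varepsilon=0$. Let $H_\varepsilon\in h_r\mathcal B_1$ represent $\varepsilon_{a_r}$. For $|t|\le1$ and $e=\pm1$ we have $et=|t+e|-1$. Hence the finite average
$$\mathbb E\big[\lambda_\varepsilon\big(|F_\varepsilon+H_\varepsilon|-1\big)\big]$$
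represents $\Phi$. It lies in $\Gamma_r\mathcal B_r$ because $|t|=\sigma(t)+\sigma(-t)$. This proves the claim.

Since $D\le4$, we have $DJ-r+1\le4(J-j(r)+1)$. Therefore
$$\Gamma_{DJ}=\sum_{r=1}^{DJ}(2\lambda)^{DJ-r+1}h_r\le\mathfrak C(J)\,b^{2J+2}(\log 2b)^{2J}\le\mathfrak C(J)\,b^{2J+3}\le\mathfrak C(J)\,\nu^\alpha .$$
Let $F\in\Gamma_{DJ}\mathcal B_{DJ}$ represent the indicator of the complement of $U$ on $I_\kappa^D$. On $[0,1]$, the function
$$\rho(t)=2\sum_{j=1}^J\sigma\big(2-\kappa^{-1}\operatorname{dist}(b^jt,\mathbb Z)\big)$$
is a sum of hat functions and agrees with an element of $\mathfrak C(J)b^{2J}\mathcal B_1$. It vanishes on $I_{2\kappa}$ and is at least $2$ outside $I_\kappa$. So
$$S(x)=2\sigma(F(x))+\sum_{l=1}^D\rho(x_l)$$
has the three required properties. It uses at most $4J+1\le L-1$ hidden layers. □

#### A.2.2 Proof of Theorem 4.3

Take $D\le d-1$ and $\alpha$ as in Lemma 4.6, and write $x'=(x_1,\dots,x_D)$. Let
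$$\ell=\lceil n^{\alpha/(1+\alpha)}\rceil,\qquad\nu=n^{1/(1+\alpha)}.$$
Cut the cube into $\ell$ open slabs of thickness $1/\ell$ in the variable $x_d$. One of them, centered at $x_d=t_0$, contains at most $\nu$ of the given points.

Apply Lemma 4.6, and let $U$ be the union of the cells that contain no projection $x'$ of a point in this slab. Then $|U|\ge3/4$, so $|G\cap U|\ge1/4$. Define
$$H(t)=\sigma(1-4\ell|t-t_0|),\qquad v_0(x)=\ell^{-1}\sigma\big(H(x_d)-S(x')\big).$$
The hat function $H$ lies in $16\ell\mathcal B_1$, and $\nu^\alpha\le\ell$. Hence $v_0\in\mathfrak C_1\mathcal B_L$ with $\mathfrak C_1=\mathfrak C(d,L)$. Also $v_0(0)=0$.

Near a given point in the slab we have $S>1\ge H$. Near any other given point we have $H=0$. So $v_0$ vanishes near all $n$ points, relative to $\overline\Omega$.

For $x'\in G\cap U$ we have $|\partial_dv_0|=4$ on an interval of length $1/(2\ell)$. Thus $\mathcal D(v_0)\ge2/\ell$, and $v=Kv_0/\mathfrak C_1\in\mathcal P$ satisfies
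$$\mathcal D(v)\ge\mathfrak C_1^{-2}K^2n^{-\alpha/(1+\alpha)}.$$

It remains to choose $\alpha$. Case (a) with $D=d-1$ gives
$$\frac\alpha{1+\alpha}=\frac13+\frac2{3d}\le\gamma_d+\frac2{3d}.$$
If $4/L<2/(3d)$, then $L\ge6$ and we use case (b) with $D=\min\{d-1,4\}$. Here $2/(D+2)=\gamma_d$. Concavity of $\alpha\mapsto\alpha/(1+\alpha)$ gives
$$\frac{\alpha}{1+\alpha}\le\gamma_d+\frac{3D}{J(D+2)^2}\le\gamma_d+\frac3{8J}\le\gamma_d+\frac4L .$$
This proves the first assertion.

For (i), take the nodes that the discretization uses on the zero function. Then $0$, $v$ and $-v$ have the same discrete loss, while
$$\mathcal L(v)+\mathcal L(-v)-2\mathcal L(0)\ge\mathcal D(v).$$
Hence $4\mathcal E_{sta}\ge\mathcal D(v)$.

For (ii), take the nodes used on the given $\tau$-minimizer $\widehat u$. Both $\widehat u\pm v/2$ lie in $\mathcal P$ and have the same loss as $\widehat u$. By the parallelogram law, one of them has squared $H^1$ error at least $\mathcal D(v)/4$. □

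### A.3 Proof of the Monte Carlo lower bound

#### A.3.1 Proof of Theorem 4.4

Write $P_n$ for the average over $X_1,\dots,X_n$ and $P$ for the integral over $\Omega$. Constants in $O(\cdot)$ may depend on $d$ and $L$. Put $\zeta=\epsilon/11$ and
$$a=n^{-3\zeta},\qquad\eta=n^{-1/4-\zeta},\qquad\ell=\lceil10(a\eta)^{-1/2}\rceil,\qquad r_0=\frac a{8\ell}.$$
For large $n$ we have $\eta\le a\le1/2$. Moreover,
$$n^{-1/2}+a^{3/2}n^{-1/4}+n^{-1/4-\epsilon}=o(a\eta).\tag{A.3}$$

**The problem.** Fix a smooth $1$-periodic function $\chi$ that equals $0$ on $[-\frac18,\frac18]$, equals $1$ on $[\frac38,\frac58]$, and is monotone between consecutive plateaus. Let
$$\phi(t)=\frac1\ell\int_0^t\chi(\ell y)\,dy,\qquad u^*(x)=ax_d+(1-a)\phi(x_1).$$
Take $w=1$, $f=u^*-\Delta u^*$ and $g=\partial u^*/\partial\boldsymbol n$. These data and $\|u^*\|_{C^2}$ are bounded by an absolute constant.

For $0<y<1$, the set $\{t\in[0,1]:\chi(\ell t)>y\}$ consists of $\ell$ intervals $(t_1,t_2)$. So $\phi$ is an average of the ramps
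$$(t_2-t_1)-\sigma\big(t_2-t_1-\sigma(t-t_1)\big)\in\mathcal B_2 .$$
Riemann sums in $y$ converge to $\phi$ in $W^{1,\infty}$. Since $x_d=\sigma(x_d)$ on $\Omega$, it follows that $\mathcal E_{app}=0$.

The weak form of the equation gives, for every $u\in H^1(\Omega)$,
$$\mathcal G(u)=\tfrac12\|u-u^*\|_{L^2}^2-\tfrac12\|u^*\|^2_{L^2}-aP\partial_du-P(\partial_1u^*\,\partial_1u).\tag{A.4}$$
Put $A=-\frac12a^2-\frac12\|u^*\|^2_{L^2}$.

**A good event.** Let $\delta=a^{-1/2}n^{-1/4}\le1$ and
$$\Xi=\max_{y\in\{0,\pm\delta e_d\}}\ \sup_{h\in L\mathcal B_L}\big|(P_n-P)h(\cdot+y)\big| .$$
Additive constants in $h$ cancel here, so Lemma 4.2(ii) applies. Together with (A.2) and Markov's inequality, it shows that with probability at least $0.95$,
$$\Xi+\sup_{u\in\mathcal P}|\widehat{\mathcal G}(u)-\mathcal G(u)|=O(n^{-1/2}).\tag{A.5}$$
We work on this event.

**Networks near the solution.** Let $u\in\mathcal P$ with $\|u-u^*\|_{H^1}\le r_0$, and take $p,q,\pi$ from Lemma 4.2. For $r=0,\dots,2\ell$, let $\mu_r$ be the mean of $\partial_1u$ over the slab
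$$\{x\in\Omega:|\ell x_1-r/2|\le1/8\}.$$
Averaging the variation bound over lines gives $\sum_r|\mu_r-\mu_{r-1}|\le2\pi_1$.

The corresponding means $\mu_r^*$ for $u^*$ alternate between $0$ and $(1-a)/\ell$. The slabs are disjoint and each has volume at least $1/(8\ell)$, so $\sum_r|\mu_r-\mu_r^*|\le8\ell r_0=a$. Hence $2\pi_1\ge2(1-a)-2a$, and therefore
$$\pi_d\le2a .$$

Let $D^+$ and $D^-$ be the forward and backward difference quotients with step $\delta$ in direction $e_d$. Convexity gives $D^-p\le\partial_dp\le D^+p$. Since $D^+p$ is the translate of $D^-p$ by $\delta$, and $|D^-p|\le\pi_d/2$, we also have $P(D^+p-D^-p)\le\delta\pi_d$. The same holds for $q$. Consequently,
$$P_n\partial_du\ge P_n(D^-p-D^+q)\ge P\partial_du-2\delta\pi_d-\frac{4\Xi}\delta\ge P\partial_du-O(a^{1/2}n^{-1/4}).$$

Pointwise, $\frac12|\nabla u|^2\ge a\,\partial_du-\frac12a^2$. Also,
$$|P(\partial_1u^*\,\partial_1u)|\le\ell^{-1}(\ell^{-1}+r_0)\le2\ell^{-2}.$$
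Combining these bounds with (A.3)–(A.5), we obtain, uniformly over such $u$,
$$\widehat{\mathcal L}_{MC}(u)\ge A-2\ell^{-2}-o(a\eta).\tag{A.6}$$

**A network with smaller loss.** If $d\ge77/\epsilon$, use Lemma 4.6(a) with $D=d-1$. Otherwise $L\ge77/\epsilon$, and we use Lemma 4.6(b) with $D=4$. In both cases $\frac12<\alpha<\frac12+\zeta$. Take $\nu=n$ and write $x'=(x_1,\dots,x_D)$. Let
$$\omega=\lceil n^{1/4}\rceil,\qquad\psi(t)=\operatorname{dist}(\omega t,\mathbb Z).$$
On $[0,1]$, the function $\psi$ agrees with an element of $5\omega^2\mathcal B_1$.

Call a node $X_j$ *selected* if the following three conditions hold:

- $X_j'\in G$;
- no other node projects into the cell of $X_j'$;
- $\psi'=-\omega$ at the last coordinate of $X_j$.

Since $N^D\ge4n$, each node is selected with probability at least $\frac12\cdot\frac34\cdot\frac12=\frac3{16}$. Moving one node changes the number of selected nodes by at most $3$. By the bounded differences inequality, at least $n/8$ nodes are selected with probability $1-o(1)$. We work on this event as well.

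Let $U$ be the union of the cells of the selected nodes, and let $S$ be its gate. Define
$$v=\sigma\big(\psi(x_d)-S(x')\big),\qquad\tilde u=a\,\sigma(x_d)+\frac\eta\omega v .$$
We have $\tilde u(0)=0$ and $\frac\eta\omega\big(5\omega^2+O(n^\alpha)\big)\to0$. So $\tilde u\in\mathcal P$ for large $n$.

At selected nodes $\nabla\tilde u=(a-\eta)e_d$, and at all other nodes $\nabla\tilde u=ae_d$. Since $\eta\le a$,
$$\tfrac12P_n|\nabla\tilde u|^2\le\tfrac12a^2-\tfrac1{16}a\eta .$$

We now evaluate (A.4) at $\tilde u$, using $0\le v\le\frac12$ and $\eta/\omega\le n^{-1/2}$. The function $v$ vanishes on the faces $x_d=0$ and $x_d=1$, so $P\partial_d\tilde u=a$. Next,
$$\tfrac12\|\tilde u-u^*\|_{L^2}^2\le\ell^{-2}+n^{-1}.$$
Finally, $\partial_1u^*$ vanishes on the faces $x_1=0$ and $x_1=1$, so integration by parts gives
$$P(\partial_1u^*\,\partial_1\tilde u)=-\frac\eta\omega P(v\,\partial_1^2u^*)=O(n^{-1/2}).$$
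Therefore
$$\widehat{\mathcal L}_{MC}(\tilde u)\le A-\tfrac1{16}a\eta+\ell^{-2}+o(a\eta).\tag{A.7}$$

**Comparison.** By the choice of $\ell$, we have $3\ell^{-2}\le a\eta/32$. By (A.6) and (A.7), for large $n$ the loss of every $u\in\mathcal P$ within $r_0$ of $u^*$ exceeds that of $\tilde u$ by at least $a\eta/64>n^{-1/4-\epsilon}$. No such $u$ is an $n^{-1/4-\epsilon}$-minimizer.

For large $n$, the two events hold together with probability at least $0.9$. Moreover, $r_0^2$ is of order $a^3\eta=n^{-1/4-10\zeta}$, so it exceeds $n^{-1/4-\epsilon}$ for large $n$. □
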